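\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{H\"older and Lipschitz regularity of controls for smooth extremization problems with singular trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a driftless control system with fixed end points, a theorem of Basco states that extremal controls of bounded cost are equi-Lipschitz, provided that no singular control joins the two points. We extend this characterization to problems which do have singular controls, assuming that the Goh matrix has constant rank near their abnormal lifts. Bounded cost is then equivalent to a uniform H\"older bound, although the Lagrange multipliers may be unbounded. For analytic vector fields no further condition is needed. Under a transversality condition, automatic for distributions of corank one, the exponent is $1/2$ for $C^3$ Lagrangians, and this value is optimal. The Lipschitz bound is recovered if, in addition, no singular control satisfies a second order multiplier rule. Without the rank assumption even equicontinuity can fail. As an application, we estimate the Lipschitz constant of an extremal control by its Morse index.
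\end{abstract}

\section{Introduction}

In an extremization problem one looks for all the stationary points of a cost along the trajectories of a control system, and not only for the minima. This is the natural formulation of action principles, and the one required by Morse theory. Since a stationary point cannot be compared with competitors, a priori estimates have to come from the differential equations and the boundary conditions alone.

The main obstacle is the presence of singular controls, that is, critical points of the end-point map. Near such a control the Lagrange multipliers may diverge and the extremals may oscillate arbitrarily fast. Uniform estimates are therefore usually obtained by excluding singular controls; see \cite{CR} for minimizers and \cite{BL} for the Palais--Smale condition. For extremals, Basco \cite[Section 4]{Ba} showed that a bound on the cost, a uniform bound on the controls and a uniform Lipschitz bound are equivalent when no singular control joins the end points. This hypothesis is a real restriction: there are smooth systems for which it fails at every final point \cite{LRT}.

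When singular controls are present, the uniform estimates known to us concern minimizers. Their multipliers are bounded under second order conditions on the singular minimizers, such as the failure of the Goh condition (cf.\ \cite{AL}, \cite[Chapter 12]{ABB}, \cite{RR}). Sub-Riemannian minimizers satisfy H\"older estimates in $L^p$ \cite{LZ}, but they need not be smooth \cite{CJM}. For extremals with a large multiplier and a free final point, the typical behavior is a fast rotation of the control with amplitude of order one \cite{CHT}, as for a charged particle in a strong magnetic field \cite{BG}. Such controls are not equicontinuous.

In this paper we show that fixing the final point forces the rotation to die out. The rotation displaces the final point, with a definite sign, in the direction detected by the abnormal covector. Nearby singular trajectories can compensate this displacement only at higher order. When the Goh matrix has constant rank near the singular arcs, this gives a H\"older version of the characterization in \cite{Ba}, with no minimality assumption and no bound on the multipliers. We find the optimal exponent under a transversality condition. We also obtain the Lipschitz conclusion under a hypothesis strictly weaker than the absence of singular controls. The splitting of the motion into a slow and a fast part is borrowed from the classical averaging method, as in \cite{CHT,BG}; the new step is the use of the end-point constraint to bound the fast part.

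Section 2 contains the definitions and the example which shows that the exponent $1/2$ is optimal. The assumptions are listed and discussed in Section 3. The main theorem is stated and proved in Section 4. Section 5 applies it to estimates in terms of the Morse index.

\section{Background}

We write $v\cdot w$ and $|v|$ for the Euclidean product and norm, $M^\star$ for the transpose of a matrix, and $\|\cdot\|_p$ for the norm of $L^p(0,T)$. For $\alpha\in(0,1]$, $C^{0,\alpha}$ is the space of $\alpha$-H\"older functions on $[0,T]$, and $\Lip$ denotes the Lipschitz constant. The partial derivatives of a Lagrangian $L(y,u)$ are $L_y$, $L_u$, and so on.

Let $X_1,\dots,X_m$ be smooth, pointwise independent vector fields on $\R^n$. Let $B(y)$ be the matrix with columns $X_i(y)$, and put $X_v=Bv$, $N=B(B^\star B)^{-1}$ and $[X,X']=dX'\,X-dX\,X'$. For $z=(y,q)\in\R^n\times\R^n$ and $v\in\R^m$ define
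\[
h(z)=B(y)^\star q,\qquad Y_v(z)=\big(X_v(y),-dX_v(y)^\star q\big),\qquad G(z)v=dh(z)Y_v(z).
\]
Then $w\cdot G(z)v=q\cdot[X_v,X_w](y)$. Thus the \emph{Goh matrix} $G(z)$ is skew-symmetric and linear in $q$.

\subsection{Constrained extremals}

Fix $T>0$ and $x_0,x\in\R^n$. For $u\in L^2(0,T;\R^m)$ let $\xi=\xi_u$ solve $\xi'=X_u(\xi)$, $\xi(0)=x_0$. Set
\[
E(u)=\xi_u(T),\qquad S(x)=E^{-1}(x),\qquad \Phi(u)=\int_0^TL(\xi_u,u)\,dt .
\]
We call $(u,p)$ an \emph{extremal pair} if $u\in S(x)$, the co-state $p$ is absolutely continuous, and almost everywhere
\begin{equation}\label{ext}
(\xi,p)'=Y_u(\xi,p)+(0,L_y(\xi,u)),\qquad h(\xi,p)=L_u(\xi,u).
\end{equation}
This is the Hamiltonian form of the multiplier rule $d\Phi(u)=p(T)\cdot dE(u)$, see \cite[Section 4.1]{Ba}. The set of controls of extremal pairs is denoted by $\mathcal E(x)$. Along an extremal pair we always write $c=h(\xi,p)=L_u(\xi,u)$. By \eqref{ext},
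\begin{equation}\label{c}
c'=G(\xi,p)u+B(\xi)^\star L_y(\xi,u).
\end{equation}

\subsection{Lack of Lipschitz bounds: a motivational example}\label{sec:ex}

Let $\varsigma$ be smooth and bounded, with $\varsigma'>0$ and $\varsigma(s)=s$ for $|s|\le1$. On $\R^4$ take
\[
X_1=\partial_1,\qquad X_2=\partial_2-\tfrac12\varsigma(y_3)\partial_4,\qquad X_3=\partial_3+\tfrac12\varsigma(y_2)\partial_4 .
\]
Let $U(y)=\varsigma(y_2)\cos y_1-\varsigma(y_3)\sin y_1$, let $\chi\in C_c^\infty(\R^3)$ equal $1$ near $0$, and put
\[
L(y,u)=\frac{|u|^2}2+\chi\Big(\frac{u-(1,0,0)}{\varrho}\Big)\frac{(1-u_1)(u_2^2+u_3^2)}{2u_1}+u_1U(y).
\]
The middle term is $O(\varrho)$ in $C^2$, so we can fix $\varrho>0$ with $L_{uu}\ge I/2$. For $u$ near $(1,0,0)$ we have $L=u_1^2/2+(u_2^2+u_3^2)/(2u_1)+u_1U$.

Let $T=2\pi$, $x_0=0$ and $x=(2\pi,0,0,0)$. For large integers $k$ define $u^k$ by
\[
u^k_1=1,\qquad u^k_2+\ii u^k_3=\frac{\ii e^{-\ii t}+\sqrt k\,e^{\ii kt}}{k+1}.
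\]
The function $w=\xi_2+\ii\xi_3$ satisfies $|w|<1$ and $w(2\pi)=0$. Moreover
\[
\xi_4(2\pi)=\frac12\int_0^{2\pi}\operatorname{Im}(\bar ww')\,dt=\frac{\pi}{(k+1)^2}\Big(-1+\frac kk\Big)=0 ,
\]
so $u^k\in S(x)$. Define $p$ by $p_4=k$ and $h(\xi,p)=L_u(\xi,u^k)$. Since $X_1,X_2,X_3,\partial_4$ is a frame and the data do not depend on $y_4$, system \eqref{ext} reduces to \eqref{c}, that is, to
\[
w''=\ii kw'+e^{-\ii t},\qquad \big(U(\xi)-\tfrac12|w'|^2\big)'=\partial_1U(\xi).
\]
The first identity is checked directly. It implies the second, because $U(\xi)=\operatorname{Re}(e^{\ii t}w)$. Hence the $u^k$ belong to $\mathcal E(x)$, and their costs and trajectories are bounded. However $|u^k(\pi/k)-u^k(0)|\ge k^{-1/2}$ for large $k$. Therefore $\{u^k\}$ \emph{is unbounded in $C^{0,\alpha}$ for every $\alpha>1/2$}.

\subsection{Singular controls}\label{sec:sing}

Consider the submanifold $\Sigma=\{(y,q):q\ne0,\ h(y,q)=0\}$. An \emph{abnormal arc} is a curve $z=(y,q):[0,T]\to\Sigma$ with $y(0)=x_0$ and $z'=Y_u(z)$ for some bounded control $u$. Along it, $G(z)u=0$ almost everywhere. A bounded control is singular, i.e.\ $dE(u)$ is not onto, if and only if it is the control of an abnormal arc \cite{ABB,Mo}. Let $\mathcal A(x)$ be the set of abnormal arcs with $y(T)=x$.

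Let $\Sigma^\circ$ be the open dense subset of $\Sigma$ where the rank of $G|_\Sigma$ is locally constant. The orthogonal projection $P(z)$ onto $\ker G(z)$ and the pseudo-inverse $G^+(z)$ are smooth on $\Sigma^\circ$, and $G^+G=I-P$. Put
\[
V_v(z)=Y_{P(z)v}(z),\qquad \mathcal K(z)=\{V_v(z):v\in\R^m\}.
\]
The vectors $Y_v(z)$ form the symplectic orthogonal of $T_z\Sigma$, and $Y_v(z)$ is tangent to $\Sigma$ exactly when $G(z)v=0$. So $\mathcal K$ is the kernel of the symplectic form restricted to $\Sigma^\circ$ (cf.\ \cite[Chapter 5]{Mo}). As the kernel of a closed form of locally constant rank, it is integrable. In particular it is preserved by the flows of its sections.

Let $z_*=(y_*,q_*)\in\mathcal A(x)$ lie in $\Sigma^\circ$, with control $u_*$. Let $\phi_t$ be the flow of the time-dependent field $V_{u_*(t)}$, so that $z_*(t)=\phi_t(z_*(0))$. For
\[
\sigma=(\eta,b)\in\ker B(x_0)^\star\times\ker G(z_*(T))\quad\text{close to}\quad\sigma_*=(q_*(0),0)
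\]
define
\[
z_\sigma(t)=\exp\big(\tfrac tTV_b\big)\big(\phi_t(x_0,\eta)\big),\qquad (\mathsf y(\sigma),\mathsf q(\sigma))=z_\sigma(T).
\]
Each $z_\sigma=(y_\sigma,q_\sigma)$ is tangent to $\mathcal K$. Hence it is an abnormal arc, and its control $u_\sigma=N(y_\sigma)^\star y_\sigma'$ depends smoothly on $\sigma$ in $L^\infty$.

\begin{definition}
The arc $z_*$ is \emph{clean} if $\operatorname{dist}(\sigma,\mathsf y^{-1}(x))\le C|\mathsf y(\sigma)-x|$ for some $C$ and all $\sigma$ near $\sigma_*$. It is \emph{resonant} if there are $v\in L^\infty$ and a Lipschitz curve $\delta=(\delta_y,\delta_q)$ such that
\begin{equation}\label{res}
\delta'=dY_{u_*}(z_*)\delta+Y_v(z_*)+(0,L_y(y_*,u_*)),\qquad dh(z_*)\delta=L_u(y_*,u_*)
\end{equation}
almost everywhere, and $\delta_y(0)=\delta_y(T)=0$.
\end{definition}

Resonance is the Hamiltonian form of the rule
\[
d\Phi(u_*)=\delta_q(T)\cdot dE(u_*)+q_*(T)\cdot d^2E(u_*)(v,\cdot),\qquad dE(u_*)v=0 .
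\]
Multiplier rules of this type were introduced by Avakov \cite{Av} as necessary conditions for abnormal minima; see \cite{Jo} for related conditions in sub-Riemannian geometry.

\section{Problem statement and main assumptions}

We ask which bounds on a subset of $\mathcal E(x)$ follow from a bound on the cost. The first two assumptions hold throughout.

\begin{assumption}\label{A1}
The fields $X_i$ are smooth, pointwise independent, and of at most linear growth.
\end{assumption}

\begin{assumption}\label{A2}
$L$ is of class $C^2$, $L_{uu}$ is positive definite, and $L(y,u)/|u|\to+\infty$ as $|u|\to\infty$, locally uniformly in $y$.
\end{assumption}

\begin{assumption}\label{A3}
Every arc in $\mathcal A(x)$ is contained in $\Sigma^\circ$.
\end{assumption}

\begin{remark}\label{rem}
(a) The hypotheses of \cite{Ba} imply ours. There $L_u(y,\cdot)$ is a diffeomorphism and $L(y,\cdot)$ grows at least quadratically. So $L_{uu}$ is invertible everywhere and positive definite at a minimum point of $L(y,\cdot)$, hence positive definite everywhere. Extremals in \cite{Ba} may have a zero cost multiplier, so Assumption 4 of that paper says that $S(x)$ contains no singular control. This gives $\mathcal A(x)=\emptyset$. We do not use H\"ormander's condition, quadratic coercivity, or any growth condition on $L_y$.

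(b) For odd $m\ge3$, the set $\Sigma^\circ$ contains all the points where $G$ has rank $m-1$. Among skew-symmetric matrices this condition fails only in codimension three.

(c) An arc is clean whenever $\mathsf y$ has constant rank near $\sigma_*$. The map $\mathsf y$ is invariant under positive rescaling of $\eta$, so this is the case if $\ker d\mathsf y(\sigma_*)$ is one-dimensional, which is a non-conjugacy condition. If $n=m+1$, then $\eta$ varies on a line, and $\partial_b\mathsf y(\sigma_*)b=X_b(x)$ is injective in $b$. So \emph{in corank one every arc in $\Sigma^\circ$ is clean}. For even-contact distributions, for instance, Assumption \ref{A3} and cleanness hold for all $x_0$ and $x$.

(d) In Section \ref{sec:ex} we have $n=m+1$ and $\ker G=\R(1,0,0)$ on all of $\Sigma$. The singular controls are those with $u_2=u_3=0$, and they reach every point $x=(\tau,0,0,0)$. With $\delta w=\delta_{y,2}+\ii\delta_{y,3}$, system \eqref{res} gives $\ii q_4\,\delta w'+y_1'e^{-\ii y_1}=0$, where $q_4\ne0$ is constant. Resonance thus requires $\int_0^\tau e^{-\ii s}ds=0$. For $\tau\notin2\pi\mathbb Z$ the set $\mathcal A(x)$ is non-empty and all its arcs are clean and non-resonant.
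\end{remark}

\section{Regularity of constrained extremals}

We now state the main result.

\begin{theorem}[Regularity characterization]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\mathcal F$ be any subset of $\mathcal E(x)$, and consider the statements:
\begin{itemize}
\item[\rm(i)] $\sup_{\mathcal F}\Phi<+\infty$ and the trajectories $\xi_u$, $u\in\mathcal F$, are uniformly bounded;
\item[\rm(ii)] $\mathcal F$ is bounded in $L^\infty$;
\item[\rm(iii)$_\alpha$] $\mathcal F$ is bounded in $C^{0,\alpha}$.
\end{itemize}
Then {\rm(i)} and {\rm(ii)} are equivalent. Under Assumption \ref{A3} the following hold as well.
\begin{itemize}
\item[\rm(a)] If all arcs in $\mathcal A(x)$ are clean, then {\rm(i)} is equivalent to {\rm(iii)}$_{1/3}$, and also to {\rm(iii)}$_{1/2}$ when $L\in C^3$.
\item[\rm(b)] If all arcs in $\mathcal A(x)$ are clean and non-resonant, then {\rm(i)} is equivalent to {\rm(iii)}$_1$.
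\item[\rm(c)] If the $X_i$ are real analytic, then {\rm(i)} holds if and only if {\rm(iii)}$_\alpha$ holds for some $\alpha>0$.
\end{itemize}
\end{theorem}

The characterization in \cite{Ba} corresponds to the case $\mathcal A(x)=\emptyset$, $\mathcal F=\mathcal E(x)$ of (b). By Remark \ref{rem}(d), statement (b) is strictly more general. Section \ref{sec:ex} shows that the exponent $1/2$ in (a) is optimal and that non-resonance cannot be omitted in (b). Example \ref{ex2} below shows that Assumption \ref{A3} cannot be omitted in corank one.

\begin{remark}
The bound on the trajectories in (i) follows from the bound on the cost, by Gronwall's lemma, if $L\ge\gamma|u|-C$ with $\gamma>0$. It also follows if $L\ge\gamma|u|^2-\gamma'|y|^2-C$ with $\gamma'T^2\sup\|B\|^2<\gamma$, because $|\xi_u|\le|x_0|+\sqrt T\sup\|B\|\,\|u\|_2$. This bound is not listed in \cite{Ba}, but in general it is needed there too. Indeed, take $n=m=1$, $X_1=1$, $L=(u^2-y^2)/2$, $T=\pi$ and $x_0=x=0$. The extremal controls are $k\cos t$, $k\in\R$, and they all have zero cost.
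\end{remark}

\subsection{Some preparatory results}

Fix $K>0$. Constants denoted by $C$, or implied by $O(\cdot)$, may depend on the data, on $K$ and on a reference arc $z_*$. They never depend on the extremal pair.

\begin{lemma}\label{basic}
Along an extremal pair, $u$ and $c$ are of class $C^1$ and the energy $c\cdot u-L(\xi,u)$ is constant. If $\|u\|_\infty\le K$, then
\[
|\xi|+|c|\le C,\qquad |p|+|c'|\le C(1+|p(0)|),\qquad |u'|\le C(1+|c'|).
\]
\end{lemma}

\begin{proof}
By Assumption \ref{A2}, the map $(y,u)\mapsto(y,L_u(y,u))$ is a $C^1$ diffeomorphism. So $u$ agrees almost everywhere with a $C^1$ function of $(\xi,p)$. It is therefore continuous, and then $C^1$ by \eqref{ext}. The derivative of the energy is $c'\cdot u-L_y\cdot X_u$, which vanishes by \eqref{c} and the skew-symmetry of $G$. The bounds follow from Gronwall's lemma, \eqref{c}, and the identity $L_{uu}u'=c'-L_{uy}X_u$.
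\end{proof}

When $p(0)\ne0$ we put $\eps=1/|p(0)|$ and call $z=(\xi,q)=(\xi,\eps p)$ the \emph{normalized extremal}. It satisfies
\begin{equation}\label{norm}
z'=Y_u(z)+\eps(0,L_y(\xi,u)),\qquad h(z)=\eps c .
\end{equation}
Let $\mathcal A_K$ be the set of arcs in $\mathcal A(x)$ with $|q(0)|=1$ and control bounded by $K$.

\begin{lemma}\label{compact}
The set $\mathcal A_K$ is compact for uniform convergence. If $(u_k,p_k)$ are extremal pairs with $\|u_k\|_\infty\le K$ and $\eps_k\to0$, then along a subsequence $z_k$ converges uniformly to some $z_*\in\mathcal A_K$, and $u_k$ converges weakly$^*$ to its control.
\end{lemma}

\begin{proof}
The $z_k$ are bounded and equi-Lipschitz, so we may assume that $z_k\to z_*$ uniformly and $u_k\rightharpoonup u_*$. Since $Y_u$ is linear in $u$, we can pass to the limit in the integral form of \eqref{norm}. We get $z_*'=Y_{u_*}(z_*)$ and $h(z_*)=0$. The component $q_*$ solves a linear equation with $|q_*(0)|=1$, so it never vanishes. The same argument applies to sequences in $\mathcal A_K$.
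\end{proof}

\begin{lemma}\label{front}
Let $z_*\in\mathcal A(x)$ lie in $\Sigma^\circ$.
\begin{itemize}
\item[\rm(a)] If an abnormal arc $\bar z$ is uniformly close enough to $z_*$, then $\bar z(T)=z_\sigma(T)$ for some $\sigma$ with $|\sigma-\sigma_*|\le C\|\bar z-z_*\|_\infty$.
\item[\rm(b)] If $z_*$ is clean, then for $\sigma$ near $\sigma_*$
\begin{equation}\label{loj}
|\mathsf q(\sigma)\cdot(\mathsf y(\sigma)-x)|\le C|\mathsf y(\sigma)-x|^{1+\beta}
\end{equation}
with $\beta=1$. If the $X_i$ are analytic, \eqref{loj} holds with some $\beta\in(0,1]$, whether or not $z_*$ is clean.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The curve $t\mapsto\phi_T\circ\phi_t^{-1}(\bar z(t))$ is tangent to $\mathcal K$ and stays within $C\|\bar z-z_*\|_\infty$ of $z_*(T)$. So its end points $\phi_T(\bar z(0))$ and $\bar z(T)$ lie in the same plaque of a foliation chart around $z_*(T)$. For $z$ near $z_*(T)$, the map $b\mapsto\exp(V_b)(z)$ takes values in the plaque of $z$. Its differential at $0$ is an isomorphism from $\ker G(z_*(T))$ onto $\mathcal K(z)$. We conclude by the inverse function theorem with parameter $z=\phi_T(\bar z(0))$.

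(b) For any partial derivative $\partial$ with respect to $\sigma$,
\[
(q_\sigma\cdot\partial y_\sigma)'=q_\sigma\cdot X_{\partial u_\sigma}(y_\sigma)=0,\qquad \partial y_\sigma(0)=0 .
\]
Thus $\mathsf q\cdot d\mathsf y=0$, and the function $f=\mathsf q\cdot(\mathsf y-x)$ has differential $df=(\mathsf y-x)\cdot d\mathsf q$. Both $f$ and $df$ vanish on $\mathsf y^{-1}(x)$, so $|f(\sigma)|\le C\operatorname{dist}(\sigma,\mathsf y^{-1}(x))^2$. This settles the clean case.

If the $X_i$ are analytic, so are $P$, the fields $V_v$, the map $\phi_T$, and hence $f$. The gradient inequality of \L ojasiewicz \cite{Lo} states that an analytic function vanishing at $\sigma_*$ satisfies $|f|^\vartheta\le C|df|$ near $\sigma_*$, for some $\vartheta\in[1/2,1)$. Since $|df|\le C|\mathsf y-x|$, we obtain \eqref{loj} with $1+\beta=1/\vartheta$.
\end{proof}

\begin{proposition}\label{key}
Let $z_*\in\mathcal A(x)$ lie in $\Sigma^\circ$ and satisfy \eqref{loj} with $\beta\in(0,1]$. Put $\alpha=\beta/2$ if $L\in C^3$, and $\alpha=\beta/3$ otherwise. There exist $\rho,C>0$ with the following property. For every extremal pair with $\|u\|_\infty\le K$, $\eps<\rho$ and $\|z-z_*\|_\infty<\rho$, one can write $u=a+\omega$ with
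\begin{equation}\label{split}
\Lip(a)\le C,\qquad \|\omega\|_\infty\le C\eps^\alpha,\qquad \Lip(\omega)\le C\eps^{\alpha-1}.
\end{equation}
\end{proposition}

\begin{proof}
Call a function of time \emph{slow} if its supremum and its Lipschitz constant are at most $C$. Fix a compact neighborhood $\mathcal N$ of $z_*([0,T])$ in $\Sigma^\circ$. Let $\Pi(y,q)=(y,q-N(y)h(y,q))$ and
\[
\hat z=\Pi(z)=z-\eps(0,N(\xi)c).
\]
For small $\rho$ the curve $\hat z$ lies in $\mathcal N$. Unless another argument is displayed, $G$, $G^+$, $P$ and $Q=I-P$ are evaluated at $\hat z(t)$. These matrices are slow, and so is $z$.

\emph{Step 1: averaging.} Since the Goh matrix is linear in the covector, \eqref{c} reads
\begin{equation}\label{fast}
c'=\eps^{-1}Gu+r,\qquad r=G(\xi,N(\xi)c)u+B(\xi)^\star L_y(\xi,u)=O(1).
\end{equation}
Hence $Qu=\eps G^+(c'-r)$. As $c$ is bounded, an integration by parts gives
\begin{equation}\label{avg}
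\Big|\int_s^tM\,Qu\,d\tau\Big|\le C\eps\qquad\text{for every slow matrix $M$ and all $s,t$.}
\end{equation}
Moreover $PG=0$, so $(Pc)'=P'c+Pr$ is bounded and $Pc$ is slow.

\emph{Step 2: the slow part.} Let $a(t)$ be the minimum point of $v\mapsto L(\xi,v)-c\cdot v$ on $\ker G$. It is bounded, by superlinearity. It is a zero of
\[
F_t(v)=PL_u(\xi,Pv)-Pc+Qv .
\]
On a fixed ball containing the values of $a$ and $u$ we have $L_{uu}\ge\kappa I$ and $dF_t=PL_{uu}P+Q\ge\kappa I$, with $\kappa>0$. There $F_t$ is also uniformly Lipschitz in $t$, by Step 1. Thus
\[
\kappa|a(t)-a(s)|\le|F_t(a(s))-F_s(a(s))|\le C|t-s| ,
\]
and $a$ is slow. Put $\omega=u-a$ and $g=c-L_u(\xi,a)$. Then
\begin{equation}\label{coer}
Pg=0,\qquad Q\omega=Qu,\qquad |g|\le C|\omega|,\qquad \kappa|\omega|^2\le g\cdot\omega=g\cdot Qu .
\end{equation}

\emph{Step 3: a nearby abnormal arc.} Let $\bar z=(\bar y,\bar q)$ solve $\bar z'=V_u(\bar z)$ with $\bar z(0)=\hat z(0)$, and put $\bar u=P(\bar z)u$. As long as $\bar z$ stays in $\mathcal N$,
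\[
z(t)-\bar z(t)=O(\eps)+\int_0^tY_{Qu}(z)\,d\tau+\int_0^t\big(Y_{Pu}(z)-Y_{\bar u}(\bar z)\big)\,d\tau .
\]
The first integral is $O(\eps)$ by \eqref{avg}. The second integrand is $O(|z-\bar z|+\eps)$. By Gronwall's lemma, for small $\rho$ the curve $\bar z$ stays in $\mathcal N$ on $[0,T]$. It is an abnormal arc, and
\begin{equation}\label{shadow}
\|z-\bar z\|_\infty\le C\eps,\qquad u-\bar u=Qu+O(\eps).
\end{equation}

\emph{Step 4: the end-point constraint.} Let $\Delta=\xi-\bar y=O(\eps)$. We differentiate and apply Taylor's formula to the vector fields, using $h(\bar z)=0$ and $h(z)=\eps c$:
\begin{align*}
(\bar q\cdot\Delta)'&=\bar q\cdot X_u(\xi)-\bar q\cdot dX_{\bar u}(\bar y)\Delta
=\bar q\cdot dX_{u-\bar u}(\bar y)\Delta+O(\eps^2),\\
(q\cdot\Delta)'&=q\cdot\big(X_u(\xi)-X_{\bar u}(\bar y)\big)-q\cdot dX_u(\xi)\Delta+\eps L_y\cdot\Delta\\
&=\eps c\cdot(u-\bar u)-q\cdot dX_{u-\bar u}(\xi)\Delta+O(\eps^2).
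\end{align*}
In the sum, the terms linear in $\Delta$ cancel up to $O(\eps^2)$. So, by \eqref{shadow},
\[
\big((q+\bar q)\cdot\Delta\big)'=\eps\,c\cdot Qu+O(\eps^2).
\]
Now $\Delta(0)=0$ and $\xi(T)=x$. By Lemma \ref{front}(a) and \eqref{loj},
\[
\eps\int_0^Tc\cdot Qu\,dt=2\bar q(T)\cdot(x-\bar y(T))+O(\eps^2)=O(\eps^{1+\beta}).
\]
The function $L_u(\xi,a)$ is slow, so $\int_0^TL_u(\xi,a)\cdot Qu\,dt=O(\eps)$ by \eqref{avg}. With \eqref{coer} we obtain
\begin{equation}\label{L2}
\int_0^T|\omega|^2dt\le C\eps^\beta .
\end{equation}

\emph{Step 5: the pointwise bound.} Define
\[
W=\big(c\cdot u-L(\xi,u)\big)-\big(c\cdot a-L(\xi,a)\big).
\]
Since $c=L_u(\xi,u)$, Taylor's formula gives $\frac\kappa2|\omega|^2\le W\le C|\omega|^2$. The first bracket is constant by Lemma \ref{basic}. Hence, almost everywhere,
\[
-W'=c'\cdot a+g\cdot a'-L_y(\xi,a)\cdot X_u(\xi).
\]
We have $c'\cdot a=r\cdot a$, because $Ga=0$. We also have $g\cdot a'=g\cdot P'a$, because $a=Pa$ and $Pg=0$. By the skew-symmetry of $G(\xi,N(\xi)c)$,
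\begin{equation}\label{W}
\begin{split}
-W'={}&g\cdot P'a+a\cdot G(\xi,N(\xi)c)\,\omega\\
&+\big(L_y(\xi,u)-L_y(\xi,a)\big)\cdot X_a(\xi)-L_y(\xi,a)\cdot X_\omega(\xi).
\end{split}
\end{equation}
Thus $|W'|\le C\sqrt W$, and $\sqrt W$ is slow. If $\Lambda$ is its maximum, then $\sqrt W\ge\Lambda/2$ on an interval of length at least $\Lambda/C$. By \eqref{L2} we get $\Lambda^3\le C\eps^\beta$, so $\|\omega\|_\infty\le C\eps^{\beta/3}$.

Suppose now that $L\in C^3$. Then $H=L_{uu}(\xi,a)$ and $L_{yu}(\xi,a)$ are slow, and
\begin{gather*}
g=H\omega+O(|\omega|^2),\qquad L_y(\xi,u)-L_y(\xi,a)=L_{yu}(\xi,a)\omega+O(|\omega|^2),\\
c=L_u(\xi,a)+O(|\omega|),\qquad P'=d(P\circ\Pi)(z)Y_a(z)+O(|\omega|+\eps).
\end{gather*}
The leading terms in the last line are slow as well. So \eqref{W} becomes $W'=\mu\cdot\omega+O(|\omega|^2+\eps)$ with $\mu$ slow. By \eqref{coer},
\[
(PH+Q)\omega=Qu+O(|\omega|^2).
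\]
With respect to $\ker G\oplus(\ker G)^\perp$, the matrix $PH+Q$ is block triangular, with diagonal blocks $PHP\ge\kappa I$ and $I$. Its inverse is therefore slow, and
\[
W'=\tilde\mu\cdot Qu+O(|\omega|^2+\eps)
\]
with $\tilde\mu$ slow. By \eqref{avg} and \eqref{L2}, $\max W-\min W\le C\eps^\beta$. By \eqref{L2} again, $\min W\le C\eps^\beta$. Hence $\|\omega\|_\infty\le C\eps^{\beta/2}$.

In both cases $Gu=G\omega=O(\eps^\alpha)$. Lemma \ref{basic} and \eqref{fast} then give $|u'|\le C\eps^{\alpha-1}$, which completes the proof of \eqref{split}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

It is clear that (iii)$_\alpha$ implies (ii), and that (ii) implies (i).

\smallskip
(i)$\Rightarrow$(ii). On a ball containing all the trajectories we have $L\ge|u|-C$. So each $u\in\mathcal F$ satisfies $|u(t)|\le C$ at some time $t$, and its constant energy is at most $C$. By convexity, at all times and for all $v$,
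\[
c\cdot v-L(\xi,v)\le c\cdot u-L(\xi,u)\le C .
\]
Taking $|v|=1$ gives $|c|\le C$. Taking $v=0$ then gives $L(\xi,u)\le C(1+|u|)$, and superlinearity yields (ii).

\smallskip
From now on Assumption \ref{A3} holds, and $K$ is a bound for $\mathcal F$ in $L^\infty$.

\smallskip
\emph{Proof of (a) and (c).} By Lemma \ref{front}(b), Proposition \ref{key} applies to every $z_*\in\mathcal A_K$. Cover the compact set $\mathcal A_K$ by finitely many of the corresponding balls $\{\|z-z_*\|_\infty<\rho\}$, and let $\alpha$ be the least of their exponents (any $\alpha$ will do if $\mathcal A_K$ is empty). In case (a) we have $\beta=1$, so $\alpha$ is as stated. By Lemma \ref{compact} there is $R\ge1$ such that \eqref{split} holds for every extremal pair with $\|u\|_\infty\le K$ and $|p(0)|>R$. For these pairs
\[
|u(t)-u(s)|\le C|t-s|+C\min\{\eps^\alpha,\eps^{\alpha-1}|t-s|\}\le C|t-s|^\alpha .
\]
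The pairs with $|p(0)|\le R$ have equi-Lipschitz controls, by Lemma \ref{basic}. This proves (iii)$_\alpha$. It also shows that
\begin{equation}\label{lipp}
\Lip(u)\le C(1+|p(0)|)^{1-\alpha}\qquad\text{whenever }\|u\|_\infty\le K .
\end{equation}

\emph{Proof of (b).} By Lemma \ref{basic} it is enough to bound $|p(0)|$. Suppose that there are extremal pairs $(u_k,p_k)$ with $\|u_k\|_\infty\le K$ and $\eps_k\to0$. Passing to a subsequence, let $z_*$ and $u_*$ be the limits given by Lemma \ref{compact}. We show that $z_*$ is resonant.

For large $k$ Proposition \ref{key} applies, and we use the notation of its proof with an index $k$. By \eqref{split}, $u_k\to u_*$ uniformly and $u_*$ is Lipschitz. So $c_k$ converges uniformly to the Lipschitz function $c_*=L_u(y_*,u_*)$. The curves $\delta_k=(z_k-\bar z_k)/\eps_k$ are bounded by \eqref{shadow}. They satisfy, uniformly in time,
\[
\delta_k'=dY_{u_*}(z_*)\delta_k+Y_{(u_k-\bar u_k)/\eps_k}(\bar z_k)+(0,L_y(y_*,u_*))+o(1).
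\]
By \eqref{shadow} and \eqref{fast},
\[
(u_k-\bar u_k)/\eps_k=G_k^+(c_k-c_*)'+v_k,\qquad \|v_k\|_\infty\le C .
\]
Since $G_k^+$ and $\bar z_k$ are slow, an integration by parts shows that the first term contributes $O(\|c_k-c_*\|_\infty)$ to the integral of $\delta_k'$. Therefore
\[
\delta_k(t)=\delta_k(0)+\int_0^t\Big(dY_{u_*}(z_*)\delta_k+Y_{v_k}(z_*)+(0,L_y(y_*,u_*))\Big)d\tau+o(1).
\]
Along a subsequence, $\delta_k\to\delta$ uniformly and $v_k\rightharpoonup v$ weakly$^*$, and the first equation in \eqref{res} holds. The second follows from $h(z_k)-h(\bar z_k)=\eps_kc_k$. Also $\delta_y(0)=0$.

It remains to correct the final value. By Lemma \ref{front}(a), $\bar z_k(T)=z_{\sigma_k}(T)$ with $\sigma_k\to\sigma_*$. Since $z_*$ is clean, there are $\tilde\sigma_k\in\mathsf y^{-1}(x)$ with $|\tilde\sigma_k-\sigma_k|\le C\eps_k$. We may assume that $(\tilde\sigma_k-\sigma_k)/\eps_k\to\nu$. Then
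\[
\delta_y(T)=\lim_k\frac{\mathsf y(\tilde\sigma_k)-\mathsf y(\sigma_k)}{\eps_k}=d\mathsf y(\sigma_*)\nu .
\]
Let $(\delta^0,v^0)$ be the derivative of $(z_\sigma,u_\sigma)$ at $\sigma_*$ in the direction $\nu$. It solves \eqref{res} with $L$ replaced by $0$, and $\delta^0_y(0)=0$, $\delta^0_y(T)=d\mathsf y(\sigma_*)\nu$. The pair $(\delta-\delta^0,v-v^0)$ shows that $z_*$ is resonant, a contradiction. \qed

\section{Application to Lipschitz estimates by the Morse index}

When the Lipschitz constants are unbounded, their growth can be measured by the Morse index. Given an extremal pair and $v\in L^2$, let $\zeta$ solve $\zeta'=dX_u(\xi)\zeta+X_v(\xi)$, $\zeta(0)=0$. The second variation of $\Phi-p(T)\cdot E$ is
\[
\mathcal I(v)=\int_0^T\Big(d^2L(\xi,u)(\zeta,v)^2-p\cdot d^2X_u(\xi)(\zeta,\zeta)-2p\cdot dX_v(\xi)\zeta\Big)dt .
\]
The index $\ind(u,p)$ is the largest dimension of a subspace of $\{v:\zeta(T)=0\}$ on which $\mathcal I$ is negative definite.

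An abnormal arc is a \emph{Goh arc} if $G$ vanishes identically along it. There are no Goh arcs for distributions of step two, and no non-constant ones for generic distributions of rank at least three \cite{CJT}. The next theorem is a quantitative form of the multiplier bounds known for minimizers \cite{AL,ABB,RR}. The oscillating variations in its proof are those behind the Goh condition \cite{AS}. For a single extremal, their effect on the spectrum of $\mathcal I$ is computed in \cite{Ag}.

\begin{theorem}[Index estimate]\label{index}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\mathcal A(x)$ contains no Goh arc. For every $K$ there is $C$ such that all extremal pairs with $\|u\|_\infty\le K$ satisfy
\begin{equation}\label{two}
C^{-1}(1+|p(0)|)\le1+\ind(u,p)\le C(1+|p(0)|)
\end{equation}
and $\Lip(u)\le C(1+\ind(u,p))$. If moreover Assumption \ref{A3} holds, all arcs in $\mathcal A(x)$ are clean and $L\in C^3$, then
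\[
\Lip(u)\le C\sqrt{1+\ind(u,p)} ,
\]
and the square root cannot be replaced by a smaller power.
\end{theorem}

\begin{proof}
The Lipschitz estimates follow from \eqref{two}, Lemma \ref{basic} and \eqref{lipp}. In Section \ref{sec:ex}, $\Lip(u^k)$ is of order $\sqrt k$, and by \eqref{two} the index is of order $k$. This gives the last claim. It remains to prove \eqref{two}.

\emph{Upper bound.} Divide $[0,T]$ into at most $1+T/\ell$ intervals of length at most $\ell\le1$. The variations for which $\zeta$ vanishes at all the nodes form a subspace of codimension at most $n(1+T/\ell)$. On it $\|\zeta\|_2\le C\ell\|v\|_2$, so
\[
\mathcal I(v)\ge\big(\kappa-C\ell(1+|p(0)|)\big)\|v\|_2^2,
\]
where $\kappa>0$ is a lower bound for $L_{uu}$. It suffices to take for $\ell$ a small multiple of $(1+|p(0)|)^{-1}$.

\emph{Lower bound.} We may assume that $\eps$ is small. By Lemma \ref{compact} and the absence of Goh arcs, $\max_t\|G(z(t))\|$ is bounded away from zero. The normalized extremals are equi-Lipschitz. So there is $\gamma>0$ such that, for each pair, $q\cdot[X_i,X_j](\xi)\ge\gamma$ on some interval $J$ of length $\gamma$, for some $i,j$.

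Let $[t_0,t_0+\ell]\subset J$. Consider the variations supported in this interval whose only non-zero components are given by
\[
v_i+\ii v_j=\sum_{k=1}^{n+1}b_ke^{2\pi\ii k(t-t_0)/\ell},\qquad b_k\in\R .
\]
Choose one with $\|v\|_2=1$ and $\zeta(t_0+\ell)=0$. Then $\zeta$ and $w(t)=\int_0^tv\,d\tau$ are supported in $[t_0,t_0+\ell]$. Moreover $|w|\le\ell^{1/2}$ and $\zeta=X_w(\xi(t_0))+O(\ell^{3/2})$. We freeze $z$ at $t_0$ and note that the functions $(w_kw_l)'$ have zero integral. This gives
\[
2\int q\cdot dX_v(\xi)\zeta\,dt=q(t_0)\cdot[X_i,X_j](\xi(t_0))\int(w_iv_j-w_jv_i)\,dt+O(\ell^2).
\]
The last integral equals $\sum_kb_k^2\ell^2/(2\pi k)\ge\ell/(2\pi(n+1))$. Hence
\[
\mathcal I(v)\le C+\frac1\eps\Big(C\ell^2-\frac{\gamma\ell}{2\pi(n+1)}\Big).
\]
This is negative for $\ell=C_1\eps$, with $C_1$ large and fixed and $\eps$ small. Variations built on disjoint intervals are $\mathcal I$-orthogonal. Therefore $\ind(u,p)\ge\gamma/(C_1\eps)-1$.
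\end{proof}

Some hypothesis on $\mathcal A(x)$ is needed in both theorems.

\begin{example}\label{ex2}
\emph{There are bounded smooth fields $X_1,X_2,X_3$ on $\R^4$, satisfying H\"ormander's condition, and a sequence of extremals of $L=|u|^2/2$ with the same end points, bounded cost and index zero, whose controls are not equicontinuous.}

Let $T=1$, $x_0=0$, $x=(1,0,0,0)$ and $s_j=2^{-j}$, $j\ge2$. Take the broken line with vertices $(0,0)$, $(s_j,s_j+s_j^2)$, $(1,0)$, and round its corner over a small compact interval $I_j$ around $s_j$. This gives smooth concave functions $g_j$, affine on each side of $I_j$, with $g_{j+1}<g_j$ on $(0,1)$. Let $\ell_j$ be the length of the graph of $g_j$ over $[0,1]$, and put
\[
\Theta_j=(\varphi_j,\psi_j)=\frac{\ell_j\,(1,g_j')}{\sqrt{1+(g_j')^2}},\qquad A_j(y_1,y_2)=-\psi_j'(y_1)\big(y_2-g_j(y_1)\big).
\]
Let $\chi_j\in C_c^\infty(\R^2)$ equal $1$ near the graph of $g_j|_{I_j}$ and vanish near the other graphs. Choose $\lambda_j>0$ so large that $A=\sum_j\chi_jA_j/\lambda_j$ converges uniformly with all its derivatives. Then $\lambda_jA$ and $A_j$ agree to infinite order along the graph of $g_j|_{[0,1]}$. Set
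\[
X_1=\partial_1+(A-\sin^2y_3)\partial_4,\qquad X_2=\partial_2,\qquad X_3=\partial_3 .
\]
At each point one of $[X_3,X_1]$ and $[X_3,[X_3,X_1]]$ is a non-zero multiple of $\partial_4$.

Let $u^j$ be the control determined by $(u_1,u_2)=\Theta_j(\xi_1)$ and $u_3=0$. It follows the graph of $g_j$, where $A=0$, so $u^j\in S(x)$. On the affine space $\{\int_0^1u\,dt=(1,0,0)\}$, an integration by parts shows that $\Phi-\lambda_jE_4$ has at $u^j$ the same first and second derivatives as
\[
\int_0^1\Big(\tfrac12|(u_1,u_2)-\Theta_j(\xi_1)|^2+\tfrac12u_3^2+\lambda_ju_1\sin^2\xi_3\Big)dt .
\]
The first derivative vanishes, and the second is non-negative because $u^j_1>0$. So $u^j$ is an extremal of index zero, and its cost $\ell_j^2/2$ is bounded. However $u_2^j(0)\ge1/\sqrt2$, while $u_2^j<0$ after a time of order $2^{-j}$.
\end{example}

\section{Conclusions}

The equivalence between bounded cost and uniform regularity of extremal controls persists in the presence of singular controls along which the Goh matrix has locally constant rank. For clean arcs and $C^3$ Lagrangians the optimal class is $C^{0,1/2}$, and only a resonant arc can prevent a Lipschitz bound. For analytic fields a H\"older bound holds without cleanness. When there are no Goh arcs, the Morse index controls the Lipschitz constant with no rank assumption.

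We have not determined whether the exponent $1/3$ for $C^2$ Lagrangians is optimal, nor whether cleanness can be removed in the smooth case. Goh arcs along which the rank drops, such as those of the Martinet distribution, are not covered by our H\"older and Lipschitz estimates.

\end{document}
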